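# Low-Rank Facility Location at Every Opening Cost via Relative-Error Decomposition of Distance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Yen, Malioutov and Kumar scale up facility location by replacing the distance matrix with a low-rank matrix. Their guarantee is additive, so it loses its force as the opening cost decreases. We ask what rank allows a single surrogate matrix to give $(1+\epsilon)$-optimal solutions for all opening costs and demands. Up to a constant factor in $\epsilon$ and one unit of rank, this is the rank needed to approximate every distance to relative error $\epsilon$. For shortest-path distances among $N$ vertices of a weighted planar graph, or of any graph excluding a fixed minor, we prove that rank $\mathrm{poly}(1/\epsilon)\log N$ suffices. Both the logarithm and a polynomial in $1/\epsilon$ are necessary. For every metric, we show that the required rank is determined, up to logarithmic factors, by the additive-error rank of its subsets. For metrics of intrinsic dimension $d$, this gives ranks independent of $N$, with the optimal exponents of $1/\epsilon$: $d$ in general and $2d/(d+2)$ for metrics of negative type.

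## 1 Introduction

The convex relaxation of exemplar clustering and facility location has one variable for each pair of points. Yen, Malioutov and Kumar [24] avoid the quadratic cost by column generation, scoring candidate facilities through a factorization of the dissimilarity matrix. Bregman divergences have exact factorizations. For geographic distances they fit one of rank 40, and they bound the loss in the objective by an additive norm of the fitting error. That error does not shrink with the opening cost, while the optimum does. Their analysis also leaves open whether transportation distances, one of their motivating examples, have useful factorizations at all.

Low-rank approximation of distance matrices has mostly been studied in the Frobenius norm [4, 15], which gives no relative control of short distances. Entrywise relative error can be obtained by embedding the square root of the metric in a low-dimensional Euclidean space. This gives rank $O(\epsilon^{-2}\log N)$ for metrics of negative type [16]. For Euclidean sets of fixed doubling dimension it gives $\tilde O(\epsilon^{-4})$ [12], later improved to $\tilde O(\epsilon^{-3})$ [6]. The embedding approach fails for planar graphs, already on five vertices. Indefinite inner products are more flexible: Deng et al. [10] give a projection lemma whose error depends on how far the data are from Euclidean, and Muravya et al. [21] study the worst-case relative-error rank of squared distance matrices of arbitrary metrics. Planar and minor-free graphs have short distance labels and sketches [11, 23], but their decoders are nonlinear and do not provide fast matrix-vector products.

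In this paper, we prove that minor-free metrics have relative-error rank $\mathrm{poly}(1/\epsilon)\log N$. We know of no earlier bound of this kind, even for planar graphs. The proof has two parts. The first turns additive approximations of subsets into one relative approximation of the whole matrix, and applies to every metric. The second estimates a distance in a minor-free graph with $O(\log(1/\epsilon))$ equality tests, however large the graph is. Our results concern the existence of factorizations. We do not give a near-linear-time algorithm for computing them.

## 2 Problem Setup

Let $(X,\rho)$ be a metric space on $N\ge2$ points with distance matrix $D$. Throughout, $0<\epsilon<1/4$ and balls are closed. Given a subset $Y\subseteq X$, demands $w_i>0$ and an opening cost $\lambda>0$, the relaxation is

$$\min_{W\in[0,1]^{Y\times Y},\ W\mathbf 1=\mathbf 1}\ F_D(W)=\sum_{i,j}w_iD_{ij}W_{ij}+\lambda\sum_j\max_iW_{ij}. \tag{1}$$

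A matrix $\hat D$ is an *$\epsilon$-surrogate* if, for all $Y,w,\lambda$, every minimizer $W$ of $F_{\hat D}$ satisfies $F_D(W)\le(1+\epsilon)\min F_D$. We compare the rank of surrogates with two quantities.

- $r_{\rm rel}(\epsilon)$ is the least rank of a matrix $\hat D$ with $|\hat D_{ij}-D_{ij}|\le\epsilon D_{ij}$ for all $i,j$.
- $r_{\rm add}(\delta)$ is the least $r$ such that, for every $Y\subseteq X$, the submatrix $D_Y$ is entrywise within $\delta\operatorname{diam}Y$ of a matrix of rank at most $r$.

**Proposition 1.** *The least rank of an $\epsilon$-surrogate lies between $r_{\rm rel}(3\epsilon)-1$ and $r_{\rm rel}(\epsilon/3)$.*

A relative approximation preserves the cost of every feasible $W$. It therefore also serves for integer solutions, nonuniform opening costs and a fixed number of facilities. In the rest of the paper we study $r_{\rm rel}$. All proofs are deferred to the appendix.

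## 3 Additive & Relative Distance Matrix Decomposition

### 3.1 Decomposition for Shortest-Path Distances

**Theorem 1 (Minor-Free Metrics).** *Let $X$ be any $N$ vertices of a connected $K_h$-minor-free graph with positive edge lengths, under the shortest-path metric. Then*

$$r_{\rm rel}(\epsilon)\le C_h\,\epsilon^{-O(h^2)}\log N .$$

*For the leaves of a unit star and $\epsilon\ge N^{-1/2}$, we have $r_{\rm rel}(\epsilon)=\Omega\big(\log N/(\epsilon^2\log(1/\epsilon))\big)$.*

On a planar road network, the matrix-vector products used for column generation in [24] can thus be done in $\mathrm{poly}(1/\epsilon)\,N\log N$ operations, with one factorization for all $\lambda$.

The approximation cannot in general be a squared Euclidean distance matrix. Give the vertices of $K_{2,3}$ the weights $b=(3,3,-2,-2,-2)$. Any such matrix has $\sum_{i<j}b_ib_j\hat D_{ij}\le0$. A relative approximation makes this sum at least $42(1-\epsilon)-36(1+\epsilon)$, which is positive for $\epsilon<1/13$.

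### 3.2 Decomposition for General Metrics

We say that $X$ has *dimension $d$* if, for all $T\ge t>0$, a ball of radius $T$ contains at most $C_0(T/t)^d$ points with pairwise distances at least $t$. In statements about such spaces, constants may depend on $d$ and $C_0$.

Clearly $r_{\rm add}(\epsilon)\le r_{\rm rel}(\epsilon)$. The next theorem gives a converse for each individual metric.

**Theorem 2 (Additive Rank Controls Relative Rank).** *Every metric satisfies*

$$r_{\rm rel}(\epsilon)\le C\log^4(N/\epsilon)\; r_{\rm add}(c\epsilon/\log N).$$

*Every metric of dimension $d$ satisfies*

$$r_{\rm rel}(\epsilon)\le C\log^2(1/\epsilon)\; r_{\rm add}(c\epsilon).$$

A metric has *negative type* if $\sqrt\rho$ embeds isometrically in Hilbert space. Euclidean, Manhattan and great-circle distances are examples.

**Corollary 1.** *A metric of dimension $d$ has $r_{\rm rel}(\epsilon)=O(\epsilon^{-d}\log^2(1/\epsilon))$. If it also has negative type, then $r_{\rm rel}(\epsilon)=O(\epsilon^{-2d/(d+2)}\log^3(1/\epsilon))$. For every integer $d\ge1$, both bounds are optimal up to the logarithmic factors.*

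For geographic distances, rank $\tilde O(1/\epsilon)$ therefore suffices for any number of cities and any opening cost.

## 4 Decomposition Algorithm

We use the factorization norm $\gamma_2(A)$, the least $\Gamma$ such that $A_{xy}=\langle u_x,v_y\rangle$ with all $\|u_x\|^2,\|v_y\|^2\le\Gamma$. It is submultiplicative under entrywise products, and it does not increase when rows or columns are deleted or repeated. John's theorem gives [20]

$$\gamma_2(A)\le\sqrt{\operatorname{rank}A}\ \max_{x,y}|A_{xy}|, \tag{2}$$

with vectors of dimension $\operatorname{rank}A$.

### 4.1 Gluing Additive Decompositions Across Scales

An *$(m,\sigma)$-cover at radius $t$* consists of $m$ partitions of $X$ into cells of diameter at most $\sigma t$, such that each ball $B(x,t)$ lies in some cell. We fix one such cell as the *home* of $x$. Covers exist at every radius with the following parameters.

- For $K_h$-minor-free metrics, $m$ and $\sigma$ depend only on $h$ [17, 18].
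- For arbitrary metrics, $m,\sigma=O(\log N)$. Take independent samples of a random partition that keeps each ball whole with probability at least $1/2$ [5].
- In dimension $d$, $m=O(1)$ and $\sigma=4$. Color a $t$-net so that points within $4t$ get different colors. For each color, take the balls of radius $2t$ around its points and complete the partition with singletons.

Put $\eta=\epsilon/300$ and $\delta=\eta/\sigma$. Choose integers $k_0,k_1$ such that $2^{k_0}$ is at most the smallest positive distance and $\eta2^{k_1}\ge\operatorname{diam}X$.

Algorithm 1 factorizes the *differences* between approximations at consecutive scales. These differences have small entries, which will let distinct cells share coordinates. Random rounding makes the factors Lipschitz, which will let distant scales share coordinates as in Assouad's embedding [3, 12].

**Algorithm 1: Multiscale Gluing**

1. For $k_0\le k\le k_1$, take a cover at radius $2^k$. For each cell $C$, take a matrix $A_{k,C}$ entrywise within $\eta2^k$ of $D_C$. Error $\delta\operatorname{diam}C$ suffices. At level $k_1$, take $A_{k_1,C}=0$.
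2. For each $k$, take a second cover at radius $t=\delta2^k$. In each cell $C$ that contains a ball $B(p,t)$, fix one such $p$ as its *center*, and discard the other cells. Let the distribution $\mu_k^x$ choose the center of $C$ with probability proportional to $\min\{t,\rho(x,X\setminus C)\}$.
3. For $k<k_1$, let $\Omega_k$ be the union over $x$ of the supports of $\mu_k^x\otimes\mu_{k+1}^x$. A *block* $\beta=(C,C')$ is a pair of cells from step 1, at levels $k$ and $k+1$. It contains the pairs $(p,q)\in\Omega_k\cap(C\times C')$ and carries the matrix
$$E_\beta\big((p,q),(p',q')\big)=A_{k,C}(p,p')-A_{k+1,C'}(q,q').$$
The *home block* of $(p,q)$ consists of the home of $p$ at level $k$ and the home of $q$ at level $k+1$.
4. Choose vectors $u_k(\omega),v_k(\omega)$ for $\omega\in\Omega_k$ such that $\langle u_k(\omega),v_k(\omega')\rangle=E_\beta(\omega,\omega')$ whenever $\omega'$ lies in the home block $\beta$ of $\omega$.
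5. Return $U_k(x)=\mathbb E\,u_k(\omega)$ and $V_k(x)=\mathbb E\,v_k(\omega)$, where $\omega\sim\mu_k^x\otimes\mu_{k+1}^x$.

The distribution $\mu_k^x$ is supported within distance $\eta2^k$ of $x$. Hence $\rho(p,q)\le3\eta2^k$ on $\Omega_k$, and

$$|E_\beta(\omega,\omega')|\le\eta2^k+\eta2^{k+1}+6\eta2^k=9\eta2^k. \tag{3}$$

Theorems 1 and 2 use different choices in step 4.

### 4.2 Portal Search

Theorem 1 needs additive approximations whose $\gamma_2$ norm is independent of $N$. Let $G$ be the graph, and let $\xi$ be the reciprocal of a sufficiently large integer. The next lemma is a form of the metric weak coloring bound of Bourneuf and Pilipczuk [7]. We derive it from [8] in the appendix.

**Lemma 1.** *There is a linearly ordered set of vertices, called portals, each with an induced subgraph $G_z\ni z$, with the following properties. Write $\rho_z(x)$ for the distance from $x$ to $z$ in $G_z$, taken to be infinite if $x\notin G_z$.*

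- *(a) For every $x$ and $R\ge1$, at most $C_h(R/\xi)^{h+1}$ portals have $\rho_z(x)\le R$.*
- *(b) If $z\le z'$ and $G_z$ meets $G_{z'}$, then $G_{z'}\subseteq G_z$.*
- *(c) For every path there is a portal $z$ such that the path lies in $G_z$ and has a vertex $v$ with $\rho_z(v)\le2\xi$.*

Suppose two parties hold vertices $x$ and $y$. They could compare their entire lists of nearby portals, as the sketches of [11] do. However, the resulting bound on $\gamma_2$ is exponential in the number of equality tests [14], so we can afford only $O(\log(1/\xi))$ tests.

Algorithm 2 uses random radii to make the two lists nearly agree up to the portal that serves a shortest $x$–$y$ path. A skip-list search [22] then finds a common portal at or after that one. This common portal determines a short candidate list known to both parties.

Put $R=\xi^{-3}$, $K=C_h((R+2)/\xi)^{h+1}$ and $J=\lceil\log_2(2K/\xi)\rceil$.

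**Algorithm 2: Portal Search**

1. Using shared randomness, give each portal $z$ a radius $t_z$ and a level $\ell_z$, all independent. Here $t_z-2$ is exponential with mean $\xi^{-2}$, and $\ell_z$ is a nonnegative integer with $\Pr[\ell_z\ge j]=2^{-j}$. The list of $x$ is $L(x)=\{z:\rho_z(x)\le t_z\}$.
2. Start with $j=J$ and a pivot placed before all portals. Repeat for at most $10J$ rounds, while $j\ge0$:
   - Each party selects the first portal in its list that follows the pivot and has level at least $j$. If there is none, it selects its own distinct dummy symbol.
   - Test the selections for equality. If they agree, move the pivot there. Otherwise decrease $j$ by one.
3. If the pivot never moved, output 1. Otherwise let $z^*$ be the final pivot and put $Z=\{z:\rho_z(z^*)\le R+2\}$.
4. The *profile* of $x$ is the vector $\pi_x(z)=\min\{1,\xi\lceil\rho(x,z)/\xi\rceil\}$, $z\in Z$. The first party sends the index of $\pi_x$ among the profiles of all vertices. The second announces the output $\min\{1,\min_{z\in Z}(\pi_x(z)+\pi_y(z))\}$.

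Each transmitted bit counts as one equality test.

## 5 Error Analysis

For a fixed pair $x,y$, write $\Delta U=U(x)-U(y)$.

**Theorem 3 (Accuracy of Multiscale Gluing).** *Suppose there are $T,\Lambda\ge1$ such that, for all $k$ and all $\omega=(p,q)$, $\omega'=(p',q')$ in $\Omega_k$:*

- *(i) $|\langle u_k(\omega),v_k(\omega')\rangle|$ is at most $9\eta T2^k$, and is at most $9\eta2^k$ when $\rho(p,p')\le(T+1)2^k$;*
- *(ii) $\|u_k(\omega)\|^2,\|v_k(\omega)\|^2\le\Lambda2^k$.*

*Let $s=\rho(x,y)>0$ and $s'=3ms/\delta$. Then*

$$\Big|-\tfrac12\sum_k\langle\Delta U_k,\Delta V_k\rangle-s\Big|\le\frac{\epsilon s}2, \tag{4}$$

$$\|\Delta U_k\|,\ \|\Delta V_k\|\le2\sqrt{\Lambda s'}\;2^{-|k-\log_2s'|/2}. \tag{5}$$

**Theorem 4 (Accuracy of Portal Search).** *Let $\xi\le\xi_0(h)$. Algorithm 2 makes $O(h^2\log(1/\xi))$ equality tests. If $\rho(x,y)\le1$, its output lies in $[\rho(x,y),1]$, and is at most $\rho(x,y)+6\xi$ with probability at least $1-5\xi$.*

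*Consequently, for every vertex set $Y$, there is a matrix $A$ entrywise within $11\xi\operatorname{diam}Y$ of $D_Y$ with $\gamma_2(A)\le\xi^{-O(h^2)}\operatorname{diam}Y$.*

## Appendix

### A Proof of Proposition 1

Relative error $\epsilon/3$ gives $|F_{\hat D}-F_D|\le(\epsilon/3)F_D$ on all feasible points. Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, the upper bound follows.

Conversely, let $\hat D$ be an $\epsilon$-surrogate and put $H_{ij}=\hat D_{ij}-\hat D_{ii}$. Then $\operatorname{rank}H\le\operatorname{rank}\hat D+1$. Take $Y=\{i,j\}$, $s=D_{ij}$, $a=W_{ij}$ and $b=W_{ji}$. Up to an additive constant,

$$F_{\hat D}=w_iH_{ij}a+w_jH_{ji}b+\lambda(1+|1-a-b|).$$

This function attains its minimum at a corner of the unit square.

If $H_{ij}\le0$, then $(0,0)$ is not optimal. With unit demands, every other corner has true cost at least $s$, while $\min F_D\le2\lambda$. This is a contradiction for small $\lambda$. So $H_{ij}>0$, and likewise $H_{ji}>0$.

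Now take $w_i=1$, $w_j\ge H_{ij}/H_{ji}$ and $\lambda=H_{ij}$. Both $(0,0)$ and $(1,0)$ minimize $F_{\hat D}$. Their true costs, $2H_{ij}$ and $H_{ij}+s$, are therefore within a factor $1+\epsilon$ of each other. Thus

$$\frac{s}{1+2\epsilon}\le H_{ij}\le\frac{1+\epsilon}{1-\epsilon}\,s,$$

and $H$ has relative error at most $3\epsilon$. ∎

### B Proof of Theorem 3

Let $B_k(a,b)=\langle U_k(a),V_k(b)\rangle$ for $a,b\in\{x,y\}$. This is the expectation of $\langle u_k(\omega),v_k(\omega')\rangle$ over independent draws $\omega=(p,q)$ for $a$ and $\omega'=(p',q')$ for $b$. Let $j$ be the least integer with $2^{j-1}\ge s$. Then $k_0<j\le k_1$ and $2^j<4s$.

*Coarse scales.* For $k\ge j$, independent draws $p\sim\mu_k^a$ and $p'\sim\mu_k^b$ satisfy $\rho(p,p')\le s+2\eta2^k\le2^k$. So $p'$ lies in the home $C(p)$ of $p$ at level $k$, and we may define

$$M_k(a,b)=\mathbb E\,A_{k,C(p)}(p,p').$$

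The same holds at level $k+1$, so $\omega'$ lies in the home block of $\omega$. Step 4 gives $B_k=M_k-M_{k+1}$. Since $M_{k_1}=0$, we have $\sum_{k\ge j}B_k=M_j$. Moreover,

$$|M_j(a,b)-\rho(a,b)|\le3\eta2^j\le12\eta s.$$

*Fine scales.* If $T2^k\ge s$, then $\rho(p,p')\le(T+1)2^k$, so $|B_k|\le9\eta2^k$. Otherwise we use $|B_k|\le9\eta T2^k$. Summing the two geometric series gives

$$\sum_{k<j}|B_k(a,b)|\le9\eta2^j+18\eta s\le54\eta s.$$

Thus $B=\sum_kB_k$ is within $66\eta s$ of $D$ on $\{x,y\}^2$. Finally,

$$-\tfrac12\sum_k\langle\Delta U_k,\Delta V_k\rangle=\tfrac12\big(B(x,y)+B(y,x)-B(x,x)-B(y,y)\big),$$

which is within $132\eta s\le\epsilon s/2$ of $s$. This proves (4).

The weights in step 2 are 1-Lipschitz. At each point, at most $m$ of them are nonzero and their sum is at least $\delta2^k$. Hence $\|\mu_k^x-\mu_k^y\|_1\le4ms/(\delta2^k)$. The two product distributions therefore differ in $\ell_1$ by at most

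$$\min\{2,\ 6ms/(\delta2^k)\}=2\min\{1,s'/2^k\}.$$

Multiplying by $\sqrt{\Lambda2^k}$ gives (5). ∎

### C Proofs for Minor-Free Metrics

#### C.1 Proof of Lemma 1

We use the following consequence of the buffered cop decomposition theorem of Chang et al. [8]. The vertices of $G$ can be partitioned into *supernodes*, which form the nodes of a rooted tree. Let $G_S$ be the subgraph induced by $S$ and its descendants. Say that a proper ancestor $S'$ *borders* $S$ if an edge joins $S'$ to $G_S$. Then:

1. Each $S$ contains a *skeleton* that is a union of at most $h$ shortest paths of $G_S$. Every vertex of $S$ is within $\xi$ of the skeleton in $G_S$.
2. Every edge between distinct supernodes joins an ancestor and a descendant, and at most $h$ ancestors border any supernode.
3. If a proper ancestor $S'$ does not border $S$, every vertex of $G_S$ is at distance at least $\xi/h$ from $S'$ in $G_{S'}$.

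As the portals of $S$, take a maximal set of skeleton vertices with pairwise distances greater than $\xi$ in $G_S$, and set $G_z=G_S$ for each of them. Order all portals by increasing depth of their supernodes, breaking ties arbitrarily. Property (b) is immediate. A path can leave $G_S$ only by entering a proper ancestor of $S$. It therefore lies in $G_S$ for the highest supernode $S$ that it meets, and (c) follows.

For (a), suppose a path of length at most $R$ joins $x$ to $S$ in $G_S$. Let $S_0\ni x$, and let $S_{i+1}$ be the supernode entered when the path first leaves $G_{S_i}$. The sequence ends at $S_n=S$, and each term borders its predecessor. Among $S_{i+1},\dots,S_{i+h+1}$, at least one does not border $S_i$. By property 3, every $h+1$ steps use length at least $\xi/h$. Hence $n\le(h+1)(hR/\xi+1)$.

We count the possible endpoints by the recursion of [13]. On a chain of ancestors, bordering is monotone: if $S'$ borders $S$, it borders every node between them. Let $f(n,b)$ be the largest number of nodes reachable from one node in at most $n$ steps, over all chains with a monotone relation in which at most $b$ nodes border each node. Clearly $f(0,b)=f(n,0)=1$.

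Let $S^+$ be the highest node bordering the starting node $S_0$. By monotonicity, a node at or above $S^+$ that is reachable from $S_0$ in at most $n$ steps is reachable from $S^+$ in at most $n-1$. Every node from $S_0$ up to, but excluding, $S^+$ is bordered by $S^+$, so at most $b-1$ nodes of that segment border it. Therefore $f(n,b)\le f(n-1,b)+f(n,b-1)$, which gives $f(n,h)\le\binom{n+h}{h}$.

So $O_h((R/\xi)^h)$ supernodes can contribute to (a). Each of their skeleton paths is a shortest path of $G_S$, and thus carries at most $2R/\xi+1$ portals with $\rho_z(x)\le R$. ∎

#### C.2 Counting Profiles

The next lemma follows the VC-dimension arguments of [9, 19].

**Lemma 2.** *There are at most $(|Z|(1/\xi+1)+1)^{h-1}$ profiles on a vertex set $Z$.*

*Proof.* The profile of $x$ is determined by which of the balls $B(z,i\xi)$, for $z\in Z$ and $0\le i\le1/\xi$, contain $x$. By the Sauer–Shelah lemma, it suffices to show that no $h$ balls $B(z_i,t_i)$ realize every membership pattern.

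Suppose that they do. Put $f_i=\rho(\cdot,z_i)-t_i$. Let $V_i$ be the set of vertices at which $f_i$ is smallest, with ties going to the least index. Some vertex lies only in ball $i$, so $V_i$ is nonempty. Along a shortest path to $z_i$, the function $f_i$ decreases at least as fast as every other $f_l$. Hence $V_i$ is connected and contains $z_i$.

Let $x$ lie in exactly the balls $i$ and $j$. At a vertex $v$ of a shortest path from $x$ to $z_i$, we have $f_i(v)\le-\rho(x,v)<f_l(v)$ for all $l\notin\{i,j\}$. The same holds with $i$ and $j$ exchanged. Thus a walk joins $z_i$ to $z_j$ inside $V_i\cup V_j$, and some edge joins $V_i$ to $V_j$. The sets $V_i$ form a $K_h$ minor, a contradiction. ∎

#### C.3 Proof of Theorem 4

Lemma 1(a) gives $|Z|\le K$. By Lemma 2, the number of tests is at most

$$Q=10J+O(h\log(K/\xi))=O(h^2\log(1/\xi)).$$

Fix $x,y$ with $\rho(x,y)\le1$. By the triangle inequality, the output lies in $[\rho(x,y),1]$.

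Apply Lemma 1(c) to a shortest $x$–$y$ path, obtaining a portal $z^\circ$. Then

$$\rho_{z^\circ}(x)+\rho_{z^\circ}(y)\le\rho(x,y)+4\xi\le2, \tag{6}$$

so $z^\circ$ belongs to both lists. Let $I=\{z\in L(x)\cup L(y):z\le z^\circ\}$.

If $z\le z^\circ$ and $G_z$ contains $x$ or $y$, then by (b) it contains the whole path. Hence $|\rho_z(x)-\rho_z(y)|\le1$. The radii are independent shifted exponentials. So, conditionally on $I$ and on all levels, each $z\in I$ lies in both lists with probability at least $e^{-\xi^2}$.

Call $z\in I$ a *record* if its level is at least that of every later element of $I$. We exclude four events.

1. *Some $z\in L(x)$ has $\rho_z(x)>R$, or the same happens for $y$.* By (a), for small $\xi$ this has probability at most
$$2\sum_{n\ge R}C_h\big((n+1)/\xi\big)^{h+1}e^{-(n-2)\xi^2}\le2\xi.$$
Outside this event, $|I|\le2K$.
2. *$|I|\le2K$ and some element of $I$ has level at least $J$.* This has probability at most $2K2^{-J}\le\xi$.
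3. *All levels in $I$ are below $J$ and there are at least $8J$ records.* Scan $I$ backwards. Each record raises the running maximum level, initially 0, with conditional probability $1/2$. So the probability is at most $\Pr[\mathrm{Bin}(8J,1/2)<J]\le e^{-9J/4}\le\xi$.
4. *There are fewer than $8J$ records and one of them is missing from a list.* This has probability at most $8J\xi^2\le\xi$.

Assume that none of these events occurs. Consider the ideal search in which both lists are replaced by $I$. Its pivots are exactly the records, and it reaches $z^\circ$ within $10J$ rounds.

The real search has the same state as the ideal one for as long as its pivot precedes $z^\circ$. Indeed, if the ideal search advances to $z$, then $z$ lies in both lists and is the first eligible portal in each. If the ideal search decreases $j$, neither list has an eligible portal at or before $z^\circ$. The real search then either decreases $j$ too or moves past $z^\circ$. Since the pivot never moves backwards, $z^*\ge z^\circ$.

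Both $G_{z^*}$ and $G_{z^\circ}$ contain $x$, so $G_{z^*}\subseteq G_{z^\circ}$. Therefore

$$\rho_{z^\circ}(z^*)\le\rho_{z^*}(x)+\rho_{z^\circ}(x)\le R+2,$$

and $z^\circ\in Z$. By (6), the output is at most $\rho(x,y)+6\xi$.

For the last assertion, rescale so that $\operatorname{diam}Y=1$, and let $A_{xy}$ be the expected output. Its error is at most $6\xi+5\xi$. Fix the randomness and pad the protocol to exactly $Q$ tests. Given the earlier answers, a test is a matrix $\mathbf 1[f(x)=g(y)]$. This has $\gamma_2$ norm at most 1, and its complement has norm at most 2. The indicator of a transcript with $b$ negative answers therefore has norm at most $2^b$. The transcript determines the output, which lies in $[0,1]$, so the output matrix has norm at most $\sum_b\binom Qb2^b=3^Q$. By convexity, $\gamma_2(A)\le3^Q=\xi^{-O(h^2)}$. ∎

#### C.4 Proof of Theorem 1

Here $m$ and $\sigma$ depend only on $h$. Apply Theorem 4 with $11\xi\le\delta$ and $\xi=\Theta_h(\epsilon)$. It supplies the matrices in step 1 of Algorithm 1, with $\gamma_2(A_{k,C})\le\Gamma\sigma2^k$ and $\Gamma=C_h\epsilon^{-O(h^2)}$. Thus $\gamma_2(E_\beta)\le3\Gamma\sigma2^k$.

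Factorize the blocks in mutually orthogonal spaces. Let $u_k(\omega)$ be the left vector of $\omega$ in its home block. Let $v_k(\omega)$ be the direct sum of its right vectors in the $m^2$ blocks containing it. Every inner product is then zero or an entry of some $E_\beta$. By (3), Theorem 3 applies with $T=1$ and $\Lambda=3m^2\Gamma\sigma$.

Put $U=\bigoplus_kU_k$ and $V=\bigoplus_kV_k$. By (5),

$$\|\Delta U\|^2,\ \|\Delta V\|^2\le12\Lambda s'=36\Lambda ms/\delta.$$

Let $\epsilon'=\epsilon\delta/(36\Lambda m)$. The Johnson–Lindenstrauss lemma and polarization give a linear map $\Pi$ into dimension $n=O(\epsilon'^{-2}\log N)$ that changes each of the $\binom N2$ products $\langle\Delta U,\Delta V\rangle$ by at most $\epsilon'\|\Delta U\|\|\Delta V\|\le\epsilon s$. By (4),

$$\hat D_{xy}=-\tfrac12\big\langle\Pi U(x)-\Pi U(y),\ \Pi V(x)-\Pi V(y)\big\rangle \tag{7}$$

has relative error at most $\epsilon$. Expanding (7) shows that its rank is at most $2n+2$.

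For the star, $\mathbf 1\mathbf 1^T-\hat D/2$ has unit diagonal and off-diagonal entries of magnitude at most $\epsilon$. For $N^{-1/2}\le\epsilon<1/4$, Alon's theorem [1] states that any such matrix has rank $\Omega(\log N/(\epsilon^2\log(1/\epsilon)))$. ∎

### D Proof of Theorem 2

Let $r=r_{\rm add}(\delta)$ and $T=\sqrt{2r}$, and use matrices of rank at most $r$ in step 1. By (2) and (3), each $E_\beta$ factorizes in $\mathbb R^{2r}$ with squared norms at most $9\eta T2^k$.

*Sharing coordinates within a scale.* The blocks at level $k$ fall into $m^2$ classes, according to the two partitions they come from. Each class partitions $\Omega_k$. Let $\nu$ bound, for all $k$, the number of elements of $\Omega_k$ whose first coordinate lies in any one ball of radius $(\sigma+T+1)2^k$. Give each class its own copy of $\mathbb R^n$, where $n=\lceil4r\ln(8\nu^2)\rceil$.

Embed the blocks of a class one at a time, using uniformly random isometries $O:\mathbb R^{2r}\to\mathbb R^n$. For fixed $a,b$, concentration on the sphere gives

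$$\Pr\big[|\langle Oa,b\rangle|>\|a\|\|b\|/T\big]\le2e^{-n/(4r)}\le1/(4\nu^2).$$

Consider the inner products between a left and a right vector, one from the new block and one from an earlier block, whose first coordinates are within $(T+1)2^k$ of each other. There are at most $2\nu^2$ of them. Some choice of $O$ therefore makes all of them at most $9\eta2^k$ in magnitude.

Define $u_k(\omega)$ from the home block and $v_k(\omega)$ from all blocks containing $\omega$, as in C.4. Only one class contributes to $\langle u_k(\omega),v_k(\omega')\rangle$, and inner products within a block are unchanged. So step 4 and condition (i) hold, and (ii) holds with $\Lambda=m^2T$. The maps $U_k,V_k$ take values in $\mathbb R^{m^2n}$.

*Sharing coordinates between scales.* For an integer $P$, put

$$U=\bigoplus_{i=0}^{P-1}\ \sum_{k\equiv i\ (\mathrm{mod}\ P)}U_k,$$

and define $V$ in the same way. By (5), the new terms in $\langle\Delta U,\Delta V\rangle$ have total magnitude at most

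$$4\Lambda s'\sum_{|k-l|\ge P}2^{-(|k-\log_2s'|+|l-\log_2s'|)/2}\le C\Lambda s'2^{-P/4}.$$

This is at most $\epsilon s$ for some $P=O(\log(m\sigma r/\epsilon))$. By (4), the matrix $-\frac12\langle\Delta U,\Delta V\rangle$ has relative error at most $\epsilon$. Hence

$$r_{\rm rel}(\epsilon)\le2Pm^2n+2=O\big(m^2r\log(2\nu)\log(m\sigma r/\epsilon)\big). \tag{8}$$

For an arbitrary metric, $m,\sigma=O(\log N)$, $r\le N$ and $\nu\le N^2$. This gives the first bound.

In dimension $d$, we have $m,\sigma=O(1)$. Rounding each point of $Y$ to a net of radius $\frac\delta2\operatorname{diam}Y$ shows that $r=O(\delta^{-d})$. In step 2, centers from the same partition are more than $\delta2^k$ apart, so $\nu=O((T/\delta)^{2d})$. Both logarithms in (8) are then $O(\log(1/\epsilon))$. ∎

### E Proof of Corollary 1

*Upper bounds.* The first follows from Theorem 2 and $r_{\rm add}(\delta)=O(\delta^{-d})$.

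For the second, let $\operatorname{diam}Y=1$ and $\rho(x,y)=\|\Phi(x)-\Phi(y)\|^2$. At an error of $\delta/2$, round $Y$ to a $\delta/4$-net, which has $O(\delta^{-d})$ points. Put $\theta=\delta^{2/(d+2)}$. The image of a $\theta$-net spans a space of dimension $O(\theta^{-d})$, and the component of each $\Phi(x)$ orthogonal to it has squared norm at most $\theta$.

Keep the components in this span exactly. Apply the Johnson–Lindenstrauss lemma to the orthogonal components, with relative error $\delta/(8\theta)$ in squared distances. This adds an error of at most $\delta/2$. A squared distance matrix in $\mathbb R^n$ has rank at most $n+2$, so

$$r_{\rm add}(\delta)=O\big(\theta^{-d}+\theta^2\delta^{-2}\log(1/\delta)\big)=O\big(\delta^{-2d/(d+2)}\log(1/\delta)\big).$$

Theorem 2 now gives the claim.

*Lower bounds.* Let $\mathcal G=\{0,1/n,\dots,(n-1)/n\}^d$. Take two copies of $\mathcal G$, each with the $\ell_\infty$ metric. Set each distance between the copies to $1$ or $1+1/n$, according to a sign matrix $\Sigma$. This is a metric of dimension $d$, with $C_0$ depending only on $d$. If $\epsilon\le1/(5n)$, subtracting $1+1/(2n)$ from the corresponding block of $\hat D$ gives a matrix with sign pattern $\Sigma$. By [2], some $\Sigma$ forces every such matrix to have rank $\Omega(n^d)$. Taking $n=\Theta(1/\epsilon)$ gives $r_{\rm rel}(\epsilon)=\Omega(\epsilon^{-d})$.

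Finally, give $\mathcal G$ the metric $\|x-y\|_1+1/n$ for $x\ne y$. It has dimension $d$ and negative type, and $c^TDc\le-\|c\|^2/n$ whenever $\sum_xc_x=0$. With $N=n^d$, at least $N-1$ singular values of $D$ are thus at least $1/n$. If $\hat D$ has relative error $\epsilon$ and rank at most $N/2-1$, then

$$\frac{N}{2n^2}\le\|D-\hat D\|_F^2\le N^2\epsilon^2(d+1)^2 .$$

This fails when $n$ is a sufficiently small constant multiple of $\epsilon^{-2/(d+2)}$. Hence $r_{\rm rel}(\epsilon)=\Omega(\epsilon^{-2d/(d+2)})$. ∎
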